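\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\bm{p}}
\newcommand{\w}{\bm{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqdef}{\overset{\Delta}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Cube-Root Law for Learning Inclusion Probabilities\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling federated averaging learns its inclusion probabilities while it runs: the agents sampled at an iteration share their total probability in proportion to their gradient scores. We ask how long this rule takes to approach the optimal probabilities. We consider $K$ agents, exact scores, a fixed number of participants, and a class of samplers that includes the maximum-entropy design. After $t\gtrsim K\log K$ iterations, the worst-case relative excess of the gradient noise constant has exact order $\min\{(K^2/t)^{1/3},K^2/t\}$. Accuracy $\epsilon$ therefore costs $\Theta(K^2/\epsilon)$ iterations. Moving only part of the way at each update, by any fixed fraction, reduces this cost to $\Theta(K\log K+K/\epsilon)$. A regression problem shows the same cube root in the mean-square deviation of the model.
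\end{abstract}

\noindent\textbf{Index Terms:} federated learning, importance sampling, sampling without replacement, averaging process, damping

\section{Introduction and Related Material}

In federated learning, a server seeks the minimizer $w^o$ of an average of $K$ local risks $P_k(w)$, and it contacts only $L$ agents per iteration. The ISFedAvg algorithm of Rizk, Vlaski and Sayed \cite{rvs,rvs2} draws these agents without replacement and includes agent $k$ with probability $Lp_k$. Its error bound is governed by the gradient noise constant
\begin{equation}\label{eq:noise}
\sigma_s^2(p)=\frac1{K^2}\sum_{k=1}^K\frac{a_k^2}{p_k},\qquad
a_k^2\eqdef\sigma_{s,k}^2+\alpha_k\|\nabla P_k(w^o)\|^2,
\end{equation}
where $\sigma_{s,k}^2$ measures the local data variability and $\alpha_k$ depends on the epoch and batch sizes. We call $a_k$ the \emph{score} of agent $k$. The minimizer of \eqref{eq:noise} is the \emph{target} $q_k=a_k/\sum_\ell a_\ell$.

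The server never sees all the scores together. Reference \cite{rvs} therefore starts from uniform probabilities and, after sampling a set $S$, performs the update
\begin{equation}\label{eq:rule}
p_k\leftarrow\frac{a_k}{\sum_{\ell\in S}a_\ell}\sum_{\ell\in S}p_\ell,\qquad k\in S,
\end{equation}
using current estimates of the scores. This rule stores nothing but $p$, and it only compares scores from the same iteration. It is tested numerically in \cite{rvs}, while the theorems of \cite{rvs,rvs2} concern fixed probabilities. Our question is how many iterations \eqref{eq:rule} needs to find its target when the scores are exact.

Earlier work falls into two groups. The first concerns adaptive importance sampling. The scheme in \cite{chr} uses update norms from all available agents at every iteration. In \cite{delta}, the probabilities are refreshed from the participating agents only, and the price of not knowing the optimal ones enters the bounds through a constant supplied by an additional assumption. The online methods of \cite{borsos,elhanchi} have regret guarantees, but they compare gradient norms across iterations and explicitly keep the probabilities away from zero. Smoothing the scores by moving averages is also used in practice \cite{kutsuna}.

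The second group concerns averaging processes \cite{aldous}. With equal scores and uniformly drawn sets of fixed size, \eqref{eq:rule} is the process of repeated averages, which mixes in order $K\log K$ steps \cite{cdsz,cqs}. The closest work is \cite{qs}, which studies the weighted update \eqref{eq:rule} on pairs and proves exponential contraction. In these works the sets are drawn independently of the state.

To our knowledge, no convergence rate is known for \eqref{eq:rule} when the sets are drawn from the vector being updated. This feedback changes the answer. An agent that meets a much more important one loses almost all of its probability, and the loss cannot be corrected until the agent is sampled again. We call this effect \emph{starvation}. We determine its worst-case cost up to constant factors, through the function
\begin{equation}\label{eq:phi}
\phi(x)\eqdef\min\{x^{1/3},x\}.
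\end{equation}
After a transient of order $K\log K$, the relative excess of $\sigma_s^2$ at iteration $t$ has worst-case order $\phi(K^2/t)$. If the update is damped by any fixed factor, the order becomes $K/t$. Thus the smaller step converges almost $K$ times sooner, with no floor on the probabilities.

\section{Algorithm Description}

Fix $L\ge2$. A target is any probability vector $q$ with $q_k\le1/L$, so that the numbers $Lq_k$ are valid inclusion probabilities. By \emph{exact scores} we mean that the sampled agents report $q_k$ times a common positive factor, which may change between iterations. We write $p(S)=\sum_{k\in S}p_k$, and likewise $q(S)$. Algorithm~\ref{alg} has a damping parameter $\eta\in(0,1]$, and $\eta=1$ gives \eqref{eq:rule}.

\begin{algorithm}[h]
\caption{(Learning the Inclusion Probabilities)}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialize} $\p_0=(1/K,\dots,1/K)$
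\FOR{$i=1,2,\dots$}
\STATE Set $p=\p_{i-1}$ and draw a set $S$ of agents according to $p$.
\STATE If $q(S)>0$, set $p'_k=(1-\eta)p_k+\eta\,q_k\,p(S)/q(S)$ for $k\in S$.
\STATE In all other cases set $p'_k=p_k$. Let $\p_i=p'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rule proposed in \cite{rvs} for local data is the same recursion, with the dataset and batch sizes in place of $K$ and $L$. Our results therefore apply at both levels.

Let $u_k\eqdef q_k/p_k$, with $0/0=0$. We measure performance by the relative excess noise and its worst case:
\begin{equation}\label{eq:delta}
\Delta(p)\eqdef\frac{\sigma_s^2(p)}{\sigma_s^2(q)}-1=\sum_kq_ku_k-1=\sum_kp_k(u_k-1)^2,
\qquad
\mathcal E_t\eqdef\sup_q\E\,\Delta(\p_t).
\end{equation}

\section{Algorithm Convergence}

This section establishes the upper bounds. The next one constructs targets that attain them.

\subsection{Modeling Conditions}

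A \emph{sampler} assigns to each $p$ a distribution for $S$. It has no access to $q$. Let $\pi_k=\Prob(k\in S)$ and $\pi_{k\ell}=\Prob(k,\ell\in S)$. The recursion can push $Lp_k$ above one. We then include agent $k$ surely and leave the surplus unused.

\begin{assumption}\label{a1}
For every $p$, we have $|S|\le L$ and $\pi_k=\min\{1,Lp_k\}$. \qed
\end{assumption}

\noindent In particular, $|S|=L$ whenever $\max_kp_k\le1/L$. Since probability moves only between agents that are sampled together, we also need a condition on pairs. Let $\mathcal H$ be the set of all agents if $\max_kp_k\le1/(2L)$. Otherwise, let $\mathcal H$ consist of one agent of largest probability.

\begin{assumption}\label{a2}
There are constants $\gamma,\Gamma>0$ such that, for every $p$ and all $k\ne\ell$,
\begin{equation}
\pi_{k\ell}\le\Gamma p_kp_\ell,\qquad\text{and}\qquad
\pi_{k\ell}\ge\gamma p_kp_\ell\ \text{ if }\ell\in\mathcal H.
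\end{equation}
\qed
\end{assumption}

A standard example is the maximum-entropy design. Given numbers $\pi_k\in(0,1)$ with integer sum, there is a design of that fixed size with these marginals and with $\Prob(S)\propto\prod_{k\in S}\omega_k$. Its weights $\omega_k$ are ordered like the $\pi_k$, and it satisfies $\pi_{k\ell}\le\pi_k\pi_\ell$ \cite{cdl}. Agents with $\pi_k\in\{0,1\}$ are handled deterministically, and any unused surplus is assigned to dummy agents.

\begin{lemma}[\textbf{Maximum-entropy sampling}]\label{lem:maxent}
This design satisfies Assumption~\ref{a2} with $\gamma=1/2$ and $\Gamma=L^2$.
\end{lemma}

\begin{proof}
The upper bound is immediate. So is the lower bound if $L\max_jp_j\ge1$, since the agent in $\mathcal H$ is then always sampled. Otherwise, let $S,S'$ be independent samples. The event $\{k\in S,\ \ell\in S'\}$ has probability $\pi_k\pi_\ell$, and its part with $\ell\in S$ has probability at most $\pi_{k\ell}$. On the remainder, let $j$ be the smallest index in $S\setminus\{k\}$.

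If $j\notin S'$, exchange $j$ and $\ell$ between the two sets. This map preserves probability, is at most $L$-to-one, and makes the first set contain $k$ and $\ell$. This part therefore has probability at most $L\pi_{k\ell}$.

The part with $j\in S'$ has probability at most $\pi_k\pi_\ell/2$ when all marginals are at most $1/2$. Otherwise $\ell\in\mathcal H$ has the largest weight. Replacing $j$ by $\ell$ in $S$ alone then does not decrease the probability and is at most $L$-to-one, which gives the bound $L\pi_{k\ell}$. In both cases $L^2p_kp_\ell=\pi_k\pi_\ell\le(2L+2)\pi_{k\ell}$.
\end{proof}

From now on, $c$ and $C$ denote positive constants that depend only on $L,\gamma,\Gamma,\eta$ and may change from line to line. The symbols $\asymp$ and $\Theta$ hide such constants, and $K$ is assumed to exceed one of them.

\subsection{Main Convergence Result}

Assumptions~\ref{a1} and~\ref{a2} hold throughout this subsection. We write $\E_p$ for the expectation over one iteration from state $p$, and $x\wedge y=\min\{x,y\}$. With $u_S\eqdef q(S)/p(S)$, a sampled agent with $q_k>0$ obeys
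\begin{equation}\label{eq:u}
\frac1{u_k'}=\frac{1-\eta}{u_k}+\frac\eta{u_S}.
\end{equation}
Since $u_S$ is a weighted mean of the sampled $u_k$, the largest $u_k$ never increases. Hence $u_k\le K$ at all times.

The first lemma adapts the usual convexity argument for averaging processes \cite{aldous,qs}.

\begin{lemma}[\textbf{Dissipation}]\label{lem:diss}
Let $f$ be convex on $[0,\infty)$ and let $F(p)=\sum_kp_kf(u_k)$. Then $F(p')\le F(p)$ for every $S$. If $f''\ge\kappa$ on an interval $I$, then
\begin{equation}
F(p)-\E_pF(p')\ge c\kappa\sum_{k:\,u_k\in I}\ \sum_{\ell\in\mathcal H:\,u_\ell\in I}
p_kp_\ell\,(p_k\wedge p_\ell)(u_k-u_\ell)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\eta=1$, the decrease is $\sum_{j\in S}p_jf(u_j)-p(S)f(u_S)\ge0$. By Jensen's inequality, it is at least the same expression for any pair $\{k,\ell\}\subseteq S$. If $u_k,u_\ell\in I$, that expression is at least $\frac\kappa2\frac{p_kp_\ell}{p_k+p_\ell}(u_k-u_\ell)^2$. Since $F$ is convex in $p$, a damped step achieves at least a fraction $\eta$ of the full decrease. Average over the at most $L^2$ ordered pairs in $S$ and apply Assumption~\ref{a2}.
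\end{proof}

\noindent In particular, $\Delta(\p_i)$ is nonincreasing along every trajectory, for any sampler.

Let $\underline p_k\eqdef p_k\wedge\frac1K$, and define the set of \emph{anchors}
\begin{equation}\label{eq:anchor}
\mathcal A\eqdef\Big\{\ell\in\mathcal H:\ p_\ell\ge\frac1{4K},\ u_\ell\le2L\Big\},
\qquad\text{for which}\quad p(\mathcal A)\ge\frac1{2L}.
\end{equation}
Indeed, if $\mathcal H$ contains all agents, each of the two conditions removes mass at most $1/4$. Otherwise its single member has $p_\ell>1/(2L)$ and is an anchor. We also introduce the \emph{starvation term}
\begin{equation}
V_\tau(p)\eqdef\sum_{k:\,p_k<1/\tau}p_ku_k^2,
\end{equation}
which is the noise carried by agents whose waiting time is of order $\tau$ or more.

\begin{lemma}[\textbf{Error recursion}]\label{lem:rec}
There is a constant $c_0\in(0,1]$ such that, for all $\tau\ge K$,
\begin{equation}
\E_p\Delta(p')\le\Big(1-\frac{c_0}\tau\Big)\Delta(p)+\frac{c_0}\tau\Big(V_\tau(p)+\frac{4L^2K}\tau\Big).
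\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:diss} to $f(u)=(u-1)^2$ and keep the terms with $\ell\in\mathcal A$, for which $p_k\wedge p_\ell\ge\underline p_k/4$. Let $\bar u=q(\mathcal A)/p(\mathcal A)\le2L$. Jensen's inequality and \eqref{eq:anchor} give
\[
\Delta(p)-\E_p\Delta(p')\ge c_0\sum_kp_k\underline p_k(u_k-\bar u)^2\ge\frac{c_0}\tau\sum_{k:\,p_k\ge1/\tau}p_k(u_k-\bar u)^2 .
\]
Taken over all $k$, the last sum is at least the variance $\Delta(p)$. The omitted terms total at most $V_\tau(p)+4L^2K/\tau$, because $(u_k-\bar u)^2\le u_k^2+4L^2$.
\end{proof}

\noindent This recursion has the form of a weak Poincar\'e inequality \cite{rw}. The main difficulty is to bound $V_\tau$, which vanishes initially and is created by the algorithm itself. We do so separately for the two rules.

\begin{theorem}[\textbf{Starvation under the full update}]\label{th:full}
If $\eta=1$ and $\tau\ge8LK$, then $\E V_\tau(\p_i)\le C\phi(K^2/\tau)$ for every target and every $i$.
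\end{theorem}

\begin{proof}
Since $\phi(2x)\le2\phi(x)$, it suffices to bound $V_{2\tau}$ by $C\phi(K^2/\tau)$ in expectation for $\tau\ge4LK$. Define
\[
W(p)\eqdef\sum_kq_k(u_k-b_k)_+,\qquad b_k\eqdef\max\{4L^2,\tau q_k\}.
\]
If $p_k<1/(2\tau)$ and $u_k>8L^2$, then $u_k\ge2b_k$. Hence $V_{2\tau}\le2W+CK/\tau$. Moreover, $W(\p_0)=0$ and $K/\tau\le\phi(K^2/\tau)$. It remains to bound the expected increase of $W$, summed over all iterations.

\emph{Step 1: one iteration.} Suppose $q(S)>0$, and let $k$ have the largest score in $S$. After the update, the term of any other $\ell\in S$ is at most $q_\ell u_S\one\{u_S>b_\ell\}$. The term of $k$ can increase only if $u_S>b_k$, and then by at most
\[
q_k(u_S-u_k)_+\le\frac{q_k\,q(S\setminus\{k\})}{p(S)}\le u_S\,q(S\setminus\{k\}).
\]
Since $b_k\ge b_\ell$ for $\ell\in S$, we obtain
\[
W(p')-W(p)\le2\sum_{\ell\in S\setminus\{k\}}q_\ell u_S\one\{u_S>b_\ell\}.
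\]
Now use $u_S\le Lq_k/(p_k+p_\ell)\le Lu_k$ and $\pi_{k\ell}\le\Gamma p_kp_\ell$:
\begin{equation}\label{eq:inc}
\E_pW(p')-W(p)\le C\sum_{k:\,u_k>4L}q_kI_k,\qquad
I_k\eqdef\sum_{\ell:\,q_\ell\le Lu_k/\tau}q_\ell\,(p_k\wedge p_\ell).
\end{equation}

\emph{Step 2: a bound for each level.} Let $\lambda$ range over the numbers $4L\cdot2^j<K$, $j\ge0$. The sets $\mathcal G_\lambda=\{k:\lambda<u_k\le2\lambda\}$ partition the agents $k$ in \eqref{eq:inc}. For $k\in\mathcal G_\lambda$, put
\[
J_k\eqdef\sum_{\ell:\,u_\ell\le\lambda/2}p_\ell\,(p_k\wedge p_\ell).
\]
This sum includes the anchors, so $\underline p_k/(8L)\le J_k\le p_k$.

Take $f(u)=u^2/(u+\lambda)$ in Lemma~\ref{lem:diss}. Then $0\le F\le1$, and $f''\ge2/(27\lambda)$ on $[0,2\lambda]$. The pairs in $J_k$ satisfy $(u_k-u_\ell)^2/\lambda\ge u_k/8$. If $\mathcal H$ contains all agents, the expected decrease of $F$ is therefore at least $c\sum_{k\in\mathcal G_\lambda}q_kJ_k$. The same holds if $\mathcal H=\{h\}$, because $u_h\le\lambda/2$ and $p_h(p_k\wedge p_h)\ge p_k/(2L)\ge J_k/(2L)$. Telescoping $F$ gives
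\begin{equation}\label{eq:budget}
\sum_{i\ge0}\E\Big[\sum_{k\in\mathcal G_\lambda}q_kJ_k\Big]\le C,
\end{equation}
where the bracket is evaluated at $\p_i$.

\emph{Step 3: comparison of $I_k$ and $J_k$.} Fix $k\in\mathcal G_\lambda$ and let $z=\lambda K/\tau$. We claim that
\begin{equation}\label{eq:compare}
I_k\le C\min\{z,\sqrt z,K/\lambda\}\,J_k .
\end{equation}
Every $\ell$ in $I_k$ has $q_\ell\le2Lz/K$, and $\sum_\ell(p_k\wedge p_\ell)\le K\underline p_k$. Thus $I_k\le2Lz\underline p_k$. Also $p_k\le1/\lambda$, so $I_k\le p_k\le(K/\lambda)\underline p_k$. It remains to obtain the factor $\sqrt z$ when $z\ge1$. The terms with $p_\ell\le\sqrt z/K$ total at most $p_k\wedge(\sqrt z/K)\le\sqrt z\,\underline p_k$. The other terms have
\[
u_\ell\le2L\sqrt z\le2Lz\le\lambda/2,
\]
so they total at most $2L\sqrt z\,J_k$. This proves \eqref{eq:compare}.

Combining \eqref{eq:inc}--\eqref{eq:compare}, we find
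\[
\E W(\p_i)\le C\sum_\lambda\min\Big\{\frac{\lambda K}\tau,\sqrt{\frac{\lambda K}\tau},\frac K\lambda\Big\}.
\]
Using the first entry bounds the sum by $2K^2/\tau$. Using the second for $\lambda\le(K\tau)^{1/3}$ and the third for larger $\lambda$ gives two geometric series, with total at most $C(K^2/\tau)^{1/3}$.
\end{proof}

\noindent Under the full update, one meeting is enough to starve an agent. Under damping it takes a run of unfavorable meetings, and these become less likely as $u_k$ grows.

\begin{theorem}[\textbf{Starvation under the damped update}]\label{th:damp}
Let $\eta<1$ and $R(p)\eqdef\sum_{k:\,p_k<1/(32K)}u_k^2$. Then $V_\tau\le R/\tau$ for $\tau\ge32K$, and for every target and every $t$,
\begin{equation}
\sum_{i<t}\E R(\p_i)\le CKt .
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from the definitions. For an agent with $q_k>0$, let
\[
Z_k\eqdef q_k^2\max\{1/p_k,16K\}^3 .
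\]
Call $S$ \emph{bad} if it contains $k$ and some $j\ne k$ with $u_j>u_k/4$. Such agents $j$ have total probability at most $4/u_k$, so $\Prob(\text{bad})\le4\Gamma p_k/u_k$. By \eqref{eq:u}, $p_k$ can decrease only when $S$ is bad, and always $p_k'\ge(1-\eta)p_k$. Therefore
\[
\E_p(Z_k'-Z_k)_+\le\frac{4\Gamma p_k}{u_k}\cdot\frac{q_k^2}{(1-\eta)^3p_k^3}=Cu_k .
\]
If $p_k\ge1/(32K)$, this is at most $CKq_k$.

Now suppose $p_k<1/(32K)$, so that $k\notin\mathcal A$ and $Z_k=u_k^2/p_k$. Call $S$ \emph{good} if it contains $k$ and an anchor and is not bad. By \eqref{eq:anchor},
\[
\Prob(\text{good})\ge\frac1L\sum_{\ell\in\mathcal A}\pi_{k\ell}-\Prob(\text{bad})\ge p_k\Big(\frac\gamma{2L^2}-\frac{4\Gamma}{u_k}\Big).
\]
A good set has $u_S\le4Kq_k+u_k/4\le u_k/2$. It follows that $p_k'\ge(1+\eta)p_k$ and $Z_k'\le(1+\eta)^{-3}Z_k$. Hence
\[
\E_pZ_k'-Z_k\le-cu_k^2+Cu_k\le-\tfrac c2u_k^2+C .
\]
Summing over agents, the expected increment of $\sum_kZ_k$ is at most $-cR(p)+CK$. Each $Z_k$ starts at its smallest possible value, so summing over $i<t$ completes the proof.
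\end{proof}

We can now solve the error recursion.

\begin{theorem}[\textbf{Convergence of the inclusion probabilities}]\label{th:upper}
For all $t\ge K$,
\begin{equation}
\mathcal E_t\le CKe^{-ct/K}+
\begin{cases}
C\,\phi(K^2/t),&\eta=1,\\
C\,K/t,&0<\eta<1.
\end{cases}
\end{equation}
The exponential term can be dropped once $t\ge CK\log K$.
\end{theorem}

\begin{proof}
Fix a target. Let $v_i=\E\Delta(\p_i)$, $s=\lfloor t/2\rfloor$, and
\[
\tau_i=32LK+\tfrac{c_0}2(i-s)_+,\qquad r_i=\tau_i\,\E V_{\tau_i}(\p_i)+4L^2K .
\]
Lemma~\ref{lem:rec} gives $v_{i+1}\le(1-c_0/\tau_i)v_i+r_i/\tau_i^2$. Multiply this by $\tau_{i+1}^2$, which is at most $4\tau_i^2$. The coefficient of $\tau_i^2v_i$ is $1-c_0/\tau_0$ for $i<s$. For $i\ge s$ it is at most one, because $(1+x/2)^2(1-x)\le1$ for $x\in[0,1]$. Since $v_0\le K$ and $\tau_0\le\tau_t$,
\[
v_t\le Ke^{-c_0s/\tau_0}+\frac4{\tau_t^2}\sum_{i<t}r_i,\qquad\text{with }\tau_t\ge\frac{c_0t}4 .
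\]
If $\eta<1$, Theorem~\ref{th:damp} gives $\sum_{i<t}r_i\le CKt$. If $\eta=1$, Theorem~\ref{th:full} gives $r_i\le C\tau_t\phi(K^2/\tau_t)$, because $\tau\phi(K^2/\tau)$ is nondecreasing and at least $K$ for $\tau\ge K$. Both bounds follow. Finally, $Ke^{-ct/K}\le CK/t\le C\phi(K^2/t)$ for $t\ge CK\log K$.
\end{proof}

\section{Importance Sampling: Worst-Case Targets}

We now show that both rates are attained, and then examine the systematic sampler used in \cite{rvs}.

\subsection{Matching Lower Bounds}

\begin{theorem}[\textbf{Lower bounds for every sampler}]\label{th:any}
Under Assumption~\ref{a1} alone:
\begin{enumerate}
\item[(a)] if $\eta=1$, $K\ge4L^2$ and $t\ge K^2/L^3$, then $\mathcal E_t\ge K^2/(128L^4t)$;
\item[(b)] if $\eta<1$ and $t\ge K$, then $\mathcal E_t\ge cK/t$;
\item[(c)] for all $\eta$ and $t$, we have $\mathcal E_t\ge(K/L^2-1)(1-L/K)^t$.
\end{enumerate}
\end{theorem}

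\begin{proof}
(a) Give $K-L$ light agents the target value $\delta=K/(4L^3t)\le1/(4K)$. Divide the rest equally among $L$ heavy agents, so that each has at least $1/(2L)$. Until a sample contains both kinds, $p$ stays uniform and $\Delta\ge K/(4L)-1\ge1$, which exceeds the claimed bound.

Suppose the first mixed sample occurs by time $t$ and has $j$ heavy agents. Then $u_S\ge jK/(2L^2)\ge2$. Each of its $L-j$ light agents is left with probability $\delta/u_S\le1/(2Lt)$, and so has conditional probability at least $1/2$ of not being sampled again by time $t$. In that case it contributes at least $\delta u_S/4$ to the last sum in \eqref{eq:delta}. Since $j(L-j)\ge L/2$, the expected total is at least $\delta K/(32L)$.

(b) Give $\lfloor K/2\rfloor$ agents score zero and the others equal scores. An agent of score zero contributes $p_k$ to $\Delta$. The expected increment of its $1/p_k$ is at most $Lp_k\cdot\eta/((1-\eta)p_k)=C$. By Jensen's inequality, its expected probability at time $t$ is at least $1/(K+Ct)$.

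(c) Take $q_1=1/L$. As long as agent $1$ has not been sampled, $\Delta\ge K/L^2-1$.
\end{proof}

The cube root requires three score levels. We let about $K/m^2$ agents collect probability from all the others. They begin to meet one another when each holds about $m/K$. If one of them has a dominant score, its first partner is left with probability about $m^3/K^2$ and noise about $m$. This suggests the choice $m^3\asymp K^2/t$.

\begin{theorem}[\textbf{Cube-root lower bound}]\label{th:cube}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\eta=1$ then $\mathcal E_t\ge c\,\phi(K^2/t)$ for all $t\ge K$.
\end{theorem}

\begin{proof}
Set
\[
\chi_0=\min\Big\{\frac1{8L},\frac\gamma{48L^3}\Big\},\qquad
A=\sqrt{\frac{32L^3}{\chi_0}},\qquad
m=\Big(\frac{K^2}{4L^2At}\Big)^{1/3}.
\]
If $m<\max\{128L^2,8LA\}$, then $K^2/t\le C$. The claim then follows from Theorem~\ref{th:any}(a) at time $\max\{t,K^2\}$ and the monotonicity of $\Delta$. Assume the contrary, and let $n=\lceil K/m^2\rceil$. Since $m\le K^{1/3}$ and $K$ is large, we have $8L\le n\le2K/m^2$. Let
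\[
d=L-1,\qquad\beta=1+Ld/K,
\]
and choose an integer $T$ with $m\le\beta^T\le2m$.

\emph{Step 1: a reference process.} First let $q$ be uniform on a set $\mathcal N$ of $n$ \emph{members} and zero elsewhere. Each non-member then has probability $0$ or $1/K$ at all times, and each member has $X_k\eqdef Kp_k\ge1$. We write $X_{k,i}$ for its value at time $i$.

The sum $\sum_{\mathcal N}X_k$ never decreases. It increases by at most $d$, and only when $S$ contains a member. Thus $\E\sum_{\mathcal N}X_{k,i}\le n\beta^i$. Let $\zeta$ be the first $i$ with $\p_i(\mathcal N)>1/(4L)$. Markov's inequality gives
\begin{equation}\label{eq:zeta}
\Prob(\zeta\le T)\le\frac{4Ln\beta^T}K\le\frac{16L}m\le\frac1{8L}.
\end{equation}

Let $G_i=\sum_{\mathcal N}X_{k,i}^2$. At iteration $i$, let $\bar X$ be the mean of the sampled members' values before the update, and let $D_i=\sum_{k\in S\cap\mathcal N}(X_{k,i-1}-\bar X)^2$. These members all receive a common value of at most $\bar X+d$. Therefore
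\[
G_i+D_i\le G_{i-1}+\sum_{k\in S\cap\mathcal N}(2dX_{k,i-1}+d^2),
\]
and so $\E G_i+\E D_i\le\beta^2\,\E G_{i-1}+d(\beta-1)n\beta^{i-1}$. Dividing by $\beta^{2i}$ and summing gives $\sum_{i\ge1}\beta^{-2i}\E D_i\le n+dn=Ln$. Hence
\begin{equation}\label{eq:disp}
\sum_{i=1}^T\E D_i\le4Lnm^2 .
\end{equation}

\emph{Step 2: growth before the first meeting.} For a member $k$, let $\rho_k$ be the first iteration at which it is sampled together with another member. Put $\theta_k=\rho_k\wedge\zeta\wedge T$. Let $Y_{k,i}$ equal $1$ plus $d$ times the number of samples up to time $i$ that contain $k$.

On $\{\theta_k>i\}$, all probabilities have so far been at most $1/(4L)$, so all samples have had size $L$. Consequently $X_{k,i}=Y_{k,i}$, and $k$ is sampled next with probability $LY_{k,i}/K$. It follows that
\[
M_{k,i}\eqdef\beta^{-(i\wedge\theta_k)}\,Y_{k,i\wedge\theta_k}
\]
is a martingale with mean one, the discrete analogue of the martingale of a Yule process \cite{an}. Expanding the square gives $\E M_{k,i+1}^2\le\E M_{k,i}^2+d(\beta-1)\beta^{-i-2}$. Thus $\E M_{k,i}^2\le L$ for all $i$.

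\emph{Step 3: many members meet.} Let $\mathcal C_k=\{\rho_k\le\zeta\wedge T\}$ and $\chi=\frac1n\sum_{\mathcal N}\Prob(\mathcal C_k)$. We show that $\chi\ge\chi_0$, and we may suppose that $\chi\le1/(8L)$. For $i<T$, \eqref{eq:zeta} then gives $\frac1n\sum_{\mathcal N}\Prob(\theta_k\le i)\le1/(4L)$. By the Cauchy--Schwarz inequality, $\frac1n\sum_{\mathcal N}\E[M_{k,i}\one\{\theta_k\le i\}]\le1/2$. Hence
\[
\E\sum_{k:\,\theta_k>i}X_{k,i}\ge\frac{n\beta^i}2,\qquad
\E\sum_{k:\,\theta_k>i}X_{k,i}^2\le Ln\beta^{2i}.
\]
On $\{\theta_k>i\}$, the set $\mathcal H$ contains all agents. The conditional probability that $\rho_k=i+1$ is then at least
\begin{equation}\label{eq:meet}
\frac1L\sum_{\ell\in\mathcal N\setminus\{k\}}\pi_{k\ell}\ge\frac\gamma{LK^2}\sum_{\ell\in\mathcal N\setminus\{k\}}X_{k,i}X_{\ell,i}.
\end{equation}
Keep only the $\ell$ with $\theta_\ell>i$, sum over $k$ and $i<T$, and apply Jensen's inequality:
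\[
n\chi\ge\frac\gamma{LK^2}\Big(\frac{n^2}4-Ln\Big)\sum_{i<T}\beta^{2i}
\ge\frac{\gamma n^2}{8LK^2}\cdot\frac{m^2K}{6L^2}\ge\frac{\gamma n}{48L^3}.
\]

\emph{Step 4: they meet with little probability to share.} On $\mathcal C_k$, let $\Lambda_k=Kp(S)$ for the sample drawn at iteration $\rho_k$. Before that update, $X_k\le2mM_{k,T}$, and
\[
\Lambda_k\le L\bar X\le L\big(X_k+|X_k-\bar X|\big).
\]
As $k$ varies, the squares $(X_k-\bar X)^2$ are distinct terms of $\sum_{i\le T}D_i$. By \eqref{eq:disp} and Step 2,
\[
\sum_{k\in\mathcal N}\E\big[\Lambda_k^2\one_{\mathcal C_k}\big]\le16L^3nm^2 .
\]
Markov's inequality yields $\frac1n\sum_{\mathcal N}\Prob(\mathcal C_k,\Lambda_k>Am)\le\chi_0/2$. Together with Step 3, this shows that some member $h$ satisfies
\begin{equation}\label{eq:h}
\Prob(\mathcal C_h,\ \Lambda_h\le Am)\ge\chi_0/2 .
\end{equation}

\emph{Step 5: one dominant member.} Change the target to
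\[
q_h=\frac1L,\qquad
q_k=\delta\eqdef\frac{1-1/L}{n-1}\in\Big[\frac1{2n},\frac2n\Big]\quad\text{for }k\in\mathcal N\setminus\{h\},
\]
and zero elsewhere. The old and new targets prescribe the same update unless the sample contains $h$ and another member. Since the sampler sees only $p$, the two processes can be coupled to draw the same sets up to and including iteration $\rho_h$.

On the event in \eqref{eq:h}, the new process has $u_S\ge K/(LAm)$ at that iteration. A member $\ell\ne h$ of the sample is left with
\[
p'_\ell=\frac\delta{u_S}\le\frac{2LAm^3}{K^2}=\frac1{2Lt},\qquad
q_\ell u'_\ell=\delta u_S\ge\frac m{4LA}.
\]
With conditional probability at least $1/2$, it is not sampled during the next $t$ iterations. By monotonicity,
\[
\Delta(\p_t)\ge\Delta(\p_{\rho_h+t})\ge\frac m{4LA}-1\ge\frac m{8LA}
\]
with probability at least $\chi_0/4$. Since $m\asymp(K^2/t)^{1/3}$, the proof is complete.
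\end{proof}

\noindent The excess in Step 5 occurs with probability bounded away from zero, so the cube root is not an effect of rare trajectories. Combining the upper and lower bounds answers our question.

\begin{corollary}[\textbf{Learning time}]\label{cor:law}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For $\epsilon\in(0,1]$, let $t_\epsilon$ be the first $t$ with $\mathcal E_t\le\epsilon$. Then, for $t\ge CK\log K$,
\begin{align}
\eta=1:&\qquad\mathcal E_t\asymp\min\Big\{\Big(\frac{K^2}t\Big)^{1/3},\frac{K^2}t\Big\},
&t_\epsilon&\asymp\frac{K^2}\epsilon,\\
0<\eta<1:&\qquad\mathcal E_t\asymp\frac Kt,
&t_\epsilon&\asymp K\log K+\frac K\epsilon .
\end{align}
\end{corollary}

\begin{proof}
The orders of $\mathcal E_t$ follow from Theorems~\ref{th:upper}, \ref{th:any}(b) and~\ref{th:cube}. Theorem~\ref{th:any}(c) gives $\mathcal E_t>1$ for $t\le cK\log K$. The orders of $t_\epsilon$ follow by solving these bounds for $t$.
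\end{proof}

\subsection{Practical Problems}

Reference \cite{rvs} uses systematic sampling. The agents occupy consecutive intervals of lengths $p_k\wedge\frac1L$ on a circle of length one, and a uniformly rotated grid of $L$ equally spaced points selects them. Assumption~\ref{a1} holds, so the quadratic lower bound of Theorem~\ref{th:any} applies.

If the order of the agents is fixed, the probabilities may never move. Let $L$ divide $K$, and let $q_k$ depend only on $k$ modulo $K/L$. From the uniform state every sample is a residue class, so the update does nothing, whatever the value of $\eta$. When $q$ is supported on one class, $\Delta(\p_t)=K/L-1$ for all $t$.

The procedure of Hartley and Rao \cite{hr} shuffles the agents before drawing the sample. It does not escape the cube root.

\begin{theorem}[\textbf{Shuffled systematic sampling}]\label{th:hr}
If $\eta=1$ and systematic sampling uses a fresh uniformly random order at every iteration, then $\mathcal E_t\ge c\,\phi(K^2/t)$ for all $t\ge K$.
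\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:cube} uses Assumption~\ref{a2} only in \eqref{eq:meet}. It therefore suffices to prove $\pi_{k\ell}\ge Lp_kp_\ell/4$ for distinct members $k,\ell$, in states of the reference process with $p(\mathcal N)\le1/(4L)$. Discard the agents of probability zero. At least $7K/8$ intervals remain, each of length at least $1/K$.

Consider a uniformly random arrangement of $K'\ge K/2$ of these intervals on a line, starting at the origin. Generate it by inserting agent $j$ last, at one of the $K'$ endpoints formed by the others. For any point $x$,
\begin{equation}\label{eq:cover}
\Prob(j\text{ covers }x)=\frac1{K'}\,\E\,\#\{\text{endpoints in }(x-p_j,x]\}\le\frac{\lceil Kp_j\rceil}{K'}\le4p_j .
\end{equation}

Now condition on $k\in S$ and on the position of the grid point within its interval. The order of the other agents, read from the end of that interval, remains uniform. The next grid point lies at a distance $x\in[1/L-p_k,1/L]$ from this end.

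Remove $\ell$, and consider the points $x-r/K$ for $0\le r<\lfloor Kp_\ell\rfloor$. They all lie inside the remaining arrangement. By \eqref{eq:cover}, each is covered by a non-member with probability at least $1-4p(\mathcal N)\ge1/2$. Non-members have length $1/K$, so each such point supplies a distinct left endpoint in $(x-p_\ell,x]$. The equality in \eqref{eq:cover} now shows that $\ell$ covers $x$ with probability at least $\lfloor Kp_\ell\rfloor/(2K)\ge p_\ell/4$. Multiplying by $\pi_k=Lp_k$ completes the proof.
\end{proof}

\section{A Regression Problem}

We close with a problem whose scores are exact along the whole trajectory, and whose learning curve can be bounded analytically. Agent $k$ holds the two data points $x=\pm1$ and has the scalar loss
\begin{equation}
Q_k(w;x)=\frac{Kq_k}2(w-x)^2 .
\end{equation}
The global risk is $(w^2+1)/2$ for every target, so $w^o=0$. Each sampled agent runs one epoch on one uniformly drawn data point. In the notation of \cite{rvs}, $\sigma_{s,k}^2=6K^2q_k^2$ and $\alpha_k=9$. If agents evaluate \eqref{eq:noise} with their exact local gradient at the current model $w$, they report $Kq_k\sqrt{6+9w^2}$. The probabilities then follow Algorithm~\ref{alg}, and the model follows
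\begin{equation}\label{eq:model}
\w_i=\w_{i-1}-\mu\sum_{k\in S}\frac{q_k}{\pi_k}(\w_{i-1}-\bm x_{k,i}),\qquad\w_0=0,
\end{equation}
with independent random signs $\bm x_{k,i}$. This is the ISFedAvg step, with the weight of a capped agent adjusted to keep the gradient unbiased.

\begin{corollary}[\textbf{Mean-square deviation}]
Under Assumptions~\ref{a1} and~\ref{a2}, if $\mu\le1/K$ and $t\ge C\mu^{-1}\log K$, then
\begin{equation}
\sup_q\E\,\w_t^2\asymp
\begin{cases}
\mu\big(1+(K^2/t)^{1/3}\big),&\eta=1,\\
\mu,&0<\eta<1.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Given the past, $g=\sum_{k\in S}q_k/\pi_k$ has mean one and lies in $[0,K]$. Hence the conditional mean of $(1-\mu g)^2$ lies in $[1-2\mu,1-\mu]$. The signs add the variance $\mu^2\sum_kq_k^2/\pi_k$, which lies between $\mu^2(1+\Delta)/L$ and $\mu^2(2+\Delta)/L$. With $v_i=\E\Delta(\p_i)$, we obtain
\[
(1-2\mu)\E\w_{i-1}^2+\frac{\mu^2}L(1+v_{i-1})\le\E\w_i^2\le(1-\mu)\E\w_{i-1}^2+\frac{\mu^2}L(2+v_{i-1}).
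\]
The sequence $v_i$ is nonincreasing and at most $K$. Iterating gives
\[
c\mu(1+v_t)\le\E\w_t^2\le C\mu\big(1+v_{\lfloor t/2\rfloor}+Ke^{-\mu t/2}\big).
\]
Take the supremum over $q$ and apply Corollary~\ref{cor:law}.
\end{proof}

\noindent With the optimal probabilities known in advance, the deviation is of order $\mu$. For $\mu=1/K$, the damped rule reaches this order within $O(K\log K)$ iterations, whereas the full update needs order $K^2$ in the worst case.

\section{Conclusion}

We determined the worst-case learning curve of the probability update in ISFedAvg, for exact scores and a fixed number of participants. Starvation makes the excess noise decay as a cube root up to order $K^2$ iterations, and any fixed damping removes this phase. For systematic sampling we proved only lower bounds. We have not optimized the dependence on $L$, and our bounds do not conflict with the good performance reported in \cite{rvs} for $K=300$ and $L=6$. Growing $L$ and noisy scores lie outside the sharp rates proved here.

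\end{document}
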